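\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{When Do Patch Mixture Models \\ Come from a Distribution on Images?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Patch-based methods often assign a Gaussian mixture to every image patch
without specifying a distribution for the image. Chen, Shah, and Golland asked
whether such a distribution exists, exactly or approximately. We show that the
answer is governed by the signal-to-noise ratio $\lambda=d/\sigma^2$ of a patch
with $d$ pixels. If $\lambda$ is below a constant times $(\log d)^{-4}$, then
all mixtures that agree on overlaps are the exact marginals of a distribution
on images. If $\lambda$ is a large constant, they can be at total variation
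distance nearly one from the marginals of every such distribution. At any
positive noise level, an exact distribution exists provided that the mixture
means fit together on windows of a certain finite size. We determine the
logarithm of this size for large $\lambda$ up to a factor of order $\log d$.
Our guarantees do not depend on the image size, the number of mixture
components, or their weights.
\end{abstract}

\section{Introduction}

Gaussian mixtures are a standard description of image patches, both in
restoration \cite{epll} and in the theory of nearest-neighbor segmentation
\cite{csg}. They describe one patch at a time. Patches overlap, however, and it
is not clear that any random image has the prescribed patch distributions.
Multiplying the patch densities gives an image prior \cite{figueiredo}, but its
marginals are in general different from the factors. Chen, Shah, and Golland
\cite{csg}, whose segmentation guarantee assumes images with mixture marginals,
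left two questions open: whether such joint distributions exist, and whether
the mixtures can at least be approximated when they do not.

These are instances of the marginal problem. Agreement on overlaps is
necessary. It suffices for acyclic families of sets \cite{vorobev}, such as
intervals on a line. In two dimensions it does not suffice, and natural forms
of the translation-invariant problem are undecidable \cite{cghu,gkls,wn}. The
exact existence results that we know of require special structure, such as low
particle density \cite{kls}, or very small alphabets and neighborhoods, or
reflection symmetry on patches of two rows \cite{wn}. The general positive
result is approximate. If patches of side $r$ fit together on windows of side
$w$, then a randomly shifted tiling by independent windows matches their
distributions up to error $O(r/w)$ \cite{wn}. Without noise, no finite $w$
removes this error.

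We prove that the noise in a mixture model makes exact existence follow from a
local condition. Section~\ref{sec:exist} gives a window size that suffices at
each noise level. It also shows that when $\sigma\ge C\sqrt d\,(\log d)^2$,
agreement on overlaps is necessary and sufficient. Section~\ref{sec:fail} shows
that the exponent in the window size and the noise threshold are both optimal
up to logarithms, and that below the threshold even approximation can fail
almost completely. The proofs are in the supplementary material.

\section{Joint Distributions and an Existence Guarantee}\label{sec:exist}

The pixel lattice $\mathcal I$ is $\Z^D$ or a box in $\Z^D$ with sides at least
$r$, where $D\ge2$ and $r\ge2$. A \emph{patch} is a cube $P\subseteq\mathcal I$
of side $r$, so it has $d=r^D$ pixels. We write $Y_S$ for the restriction of an
image $Y$ to a set $S$. Positive constants $C,c$, and those implicit in
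$O(\cdot)$, depend only on $D$ and may change between occurrences.

\textbf{Model.}
We use the Gaussian model of \cite{csg}, with intensities scaled so that all
means lie in $[-1,1]$. Each patch $P$ has its own finitely supported
distribution $\nu_P$ on $[-1,1]^P$, and its intensities should follow
\[
p_P=\sum_{\mu}\nu_P(\mu)\,\mathcal N(\mu,\sigma^2\mathbf I_{d\times d}).
\]
The model is \emph{realizable} if some random image $Y$ has $Y_P\sim p_P$ for
every patch $P$. The pointwise model in \cite{csg} also attaches a label to
each component. This adds no constraint: once $Y$ exists, the label of the
center of $P$ can be drawn from its prescribed conditional distribution given
$Y_P$. We set
\[
\lambda\triangleq d/\sigma^2 .
\]

\textbf{Consistency.}
The model is \emph{consistent} if $\nu_P$ and $\nu_{P'}$ have the same marginal
on $P\cap P'$ for all $P,P'$. Convolution with a Gaussian is injective, so
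every realizable model is consistent. For an integer $w\ge r$, the model is
\emph{$w$-consistent} if for every cube $W$ of side $w$, some distribution on
$[-1,1]^{W\cap\mathcal I}$ agrees with $\nu_P$ on $P\cap W$ for all $P$.
Distributions on different windows need not agree with each other. This is one
finite linear program per window, and $r$-consistency is the same as
consistency.

\textbf{Theoretical guarantee.}
Our main result is the following.

\begin{theorem}\label{thm:main}
There are constants $C,c>0$, depending only on $D$, such that for every lattice
$\mathcal I$, every $r\ge2$, and every $\sigma>0$:
\begin{enumerate}
\item[(a)] If $w\ge r^{C(1+\lambda)}$, then every $w$-consistent model is
realizable.
\item[(b)] If $\lambda\le c/(\log d)^4$, then a model is realizable if and only
if it is consistent.
\end{enumerate}
\end{theorem}

\noindent
Part (a) covers well-separated components, which are the ones useful for
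segmentation. It turns a check on windows of fixed size into an exact statement
about arbitrarily large images. Part (b) settles the marginal problem at high
noise. There each patch is close to white noise in total variation, and the
content of the theorem is exactness. If the model is translation invariant on
$\Z^D$, then in both parts $Y$ can be taken stationary, by averaging its
translates and passing to a weak limit.

The image $Y$ need not be a clean image plus independent noise. Such a
representation would make the $\nu_P$ the marginals of one distribution, and
the theorem applies to models for which they are not. Each patch of $Y$ then
looks exactly like a mean plus white noise, although no clean image has those
means.

\textbf{Construction.}
The main difficulty lies in the tails. The ratio of $p_P$ to the white noise
density is unbounded, so a correction that is small in total variation can make
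a density negative. We therefore control relative errors at every intensity
value. First we show that relative errors below $r^{-C(1+\lambda)}$ can be
removed exactly, for all patches at once. Next we build a reference
distribution from a min--max of patch log-densities, which has the correct
tails on every patch up to a bounded factor. Using it to fill the seams between
independent windows gives (a). For (b), we improve the reference distribution
by $O(\log r)$ linear corrections until the exact step applies.

\section{Models Without a Joint Distribution}\label{sec:fail}

\textbf{Obstruction.}
A cycle of signs cannot have exactly one pair of unequal neighbors, although
every proper arc of the cycle can satisfy its share of these constraints. This
obstruction is classical \cite{vorobev}. We store each sign in the mean of a
constant fraction of a patch, so that it can be read through noise of order
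$\sqrt d$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $\lambda\ge C$, there is a model with at most two components per
patch that is $w$-consistent for some $w\ge re^{c\lambda}$ and is not
realizable.
\item[(b)] For every $\delta\in(0,1)$ there is $C_\delta$, depending only on
$\delta$ and $D$, with the following property. If $r\ge C_\delta$ and
$\lambda\ge C_\delta$, then on every sufficiently large cube $\mathcal I$ there
is a consistent model, with at most $C_\delta$ components per patch, such that
every random image $Y$ satisfies
\[
\frac1{\#\{\text{patches}\}}\sum_{P}
 d_{\mathrm{TV}}\big(\mathrm{law}(Y_P),p_P\big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\noindent
To compare the two theorems, let $w^*$ be the least $w$ for which
$w$-consistency implies realizability on every lattice. Then $w^*=r$ for
$\lambda\le c/(\log d)^4$, while
\[
c\lambda\le\log(w^*/r)\le C\lambda\log d\qquad\text{for }\lambda\ge C.
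\]
Consider also the best average total variation error, in the worst case over
consistent models. As $d\to\infty$, it tends to one if $\sigma/\sqrt d\to0$,
and it is exactly zero if $\sigma\ge C\sqrt d\,(\log d)^2$. The exact and the
approximate question thus have the same threshold, $\sigma=d^{1/2+o(1)}$.

\section{Conclusions}

Both questions of Chen, Shah, and Golland have answers that depend on the
signal-to-noise ratio of a whole patch. At high noise, agreement on overlaps is
all that is needed. At low noise, it does not guarantee even a rough
approximation, but agreement on a larger window of fixed size guarantees an
exact joint distribution.

We do not know whether the logarithmic gaps between Theorems~\ref{thm:main}
and~\ref{thm:lower} can be closed. Our results concern isotropic Gaussian
noise, and other sub-Gaussian noise distributions may have other thresholds.
Finally, the counterexamples are worst cases, and mixtures fitted to real
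images may need much smaller windows.

\appendix
\section*{Supplementary Material}

\section{Notation}

In proving Theorem~\ref{thm:main} we may take $\mathcal I=\Z^D$, by giving all
other pixels mean zero. We divide intensities by $\sigma$. The noise is then
standard, the means lie in $[-\varepsilon,\varepsilon]$ with
$\varepsilon=1/\sigma$, and $\lambda=\varepsilon^2d$.

All densities are relative to the standard Gaussian measure. The operator
$\E_S$ integrates out all variables outside $S$ against this measure, so
$\E_S\E_{S'}=\E_{S\cap S'}$. A family of functions $e_A(y_A)$ is
\emph{consistent} if $\E_{A'}e_A=\E_Ae_{A'}$ for all $A,A'$. We then write
$e_S=\E_Se_A$ for $S\subseteq A$, and call the family \emph{null} if
$e_\emptyset=0$. A set is \emph{small} if it lies in a patch. A consistent
model gives, for small $S$, the consistent densities
\[
f_S(y)=\int e^{\langle\mu,y_S\rangle-\|\mu\|^2/2}\,d\nu_S(\mu),
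\qquad u_S\triangleq\log f_S .
\]

If $v$ is $\ell$-Lipschitz in the Euclidean norm, then Gaussian concentration
\cite[Theorem 5.5]{blm} and Jensen's inequality give, for every value of $y_S$
and all $t\in\R$,
\begin{equation}\label{eq:conc}
\E_Se^{t(v-\E_Sv)}\le e^{t^2\ell^2/2},\qquad
0\le\log\E_Se^v-\E_Sv\le\ell^2/2 .
\end{equation}

A \emph{block} is a cube $rb+\{0,\dots,r-1\}^D$ with index $b\in\Z^D$. Two
blocks are adjacent if their indices are at $\ell^\infty$ distance one. We
write $\partial B$ for the union of the blocks adjacent to $B$, and
$B^+=B\cup\partial B$. Blocks are colored $1,\dots,2^D$ according to $b$ modulo
$2$. A \emph{cluster} is a union of blocks with indices $b+\{0,1\}^D$. It
contains one block of each color, and every patch lies in a cluster.

A function is \emph{$a$-flat} if it is $a$-Lipschitz in each coordinate. Thus
$u_S$ is $\varepsilon$-flat, and an $O(\varepsilon)$-flat function of $O(1)$
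blocks is $O(\sqrt\lambda)$-Lipschitz. Flatness of log-densities is preserved
under marginals and mixtures. A distribution $G$ on images is \emph{regular} if
on every finite $W$ it has a density $g_W$ whose logarithm is
$(6\cdot3^D+1)\varepsilon$-flat.

\section{Removing Small Relative Errors}

We first match a bounded number of marginals.

\begin{lemma}\label{lem:few}
Let $g=e^v$ on $\R^W$, with $W$ finite and $v$ $\ell$-Lipschitz, and put
$g_A=\E_Ag$. Let $A_1,\dots,A_k\subseteq W$, and let $(e_{A_i})$ be consistent
with $|e_{A_i}|\le g_{A_i}$. Then some $e$ satisfies $\E_{A_i}e=e_{A_i}$ for all
$i$ and $|e|\le\exp(C_k(1+\ell^2))\,g$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
In this proof all sets are unions of atoms of the Venn diagram of the $A_i$ in
$W$. There are at most $n=2^{2^k}$ such sets. Take the Hoeffding decomposition
$v=\sum_Sv^S$ over atoms, defined by $\E_Av=\sum_{S\subseteq A}v^S$. Each $v^S$
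depends only on $y_S$, is $n\ell$-Lipschitz, and has $\E_Av^S=0$ if
$S\not\subseteq A$. For a threshold $t$ chosen below, put
\[
Q(y)=\bigcup\{S:|v^S(y)|>t\},\qquad
F_Q=\sum_{\emptyset\ne J\subseteq\{i:A_i\supseteq Q\}}
 (-1)^{|J|+1}e_{\bigcap_{i\in J}A_i},
\]
and $\tilde e(y)=F_{Q(y)}(y)$. If $A'\supseteq Q(y)$, then
$|v-\E_{A'}v|\le nt$ at $y$. Hence \eqref{eq:conc} gives
$|\tilde e|\le\Lambda g$ with $\Lambda=2^k\exp(nt+\ell^2/2)$.

Fix $A=A_i$ and $y_A$. The set $Q_0=\bigcup\{S\subseteq A:|v^S|>t\}$ is then
fixed. Since $Q_0\subseteq A$, the terms $J$ and $J\cup\{i\}$ cancel under
$\E_A$, leaving $\E_AF_{Q_0}=e_A$. Also $Q(y)=Q_0$ unless $|v^S|>t$ for some
$S\not\subseteq A$. By \eqref{eq:conc}, this event has conditional Gaussian
probability at most $\pi=2n\exp(-t^2/(2n^2\ell^2))$.

We bound both $\tilde e$ and $F_{Q_0}$ in conditional $L^2$. First,
$(\E_Ag^2)^{1/2}\le\exp(\ell^2)g_A$. Second, for $A'\supseteq Q_0$ we have
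$\E_{A\cap A'}v\le\E_Av+nt$, and so
\[
(\E_Ag_{A'}^2)^{1/2}\le\exp(\E_{A\cap A'}v+3\ell^2/2)
\le\exp(nt+3\ell^2/2)\,g_A .
\]
By the Cauchy--Schwarz inequality,
$|\E_A\tilde e-e_A|\le2\Lambda\exp(\ell^2)\sqrt\pi\,g_A$. This is at most
$g_A/2$ when $t$ is a large multiple of $1+\ell^2$, depending only on $k$. The
residuals $e_{A_i}-\E_{A_i}\tilde e$ are again consistent. We repeat the
construction on them and sum the geometric series. \qed
\end{proof}

To match all patches, we arrange them so that only $O(\log r)$ rounds of
Lemma~\ref{lem:few} are needed.

\begin{lemma}\label{lem:stable}
There is $C$ such that if $G$ is regular and $(e_P)$ is a consistent null
family with $|e_P|\le r^{-C(1+\lambda)}g_P$, then some distribution on images
has patch densities $g_P+e_P$.
\end{lemma}

\begin{proof}
\emph{Ranking intervals.} Give the points of $r\Z$ rank $0$, and call the
intervals $[jr,(j+1)r]$ gaps. In round $j=1,2,\dots$, split each current gap
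$[a,b]$ with $b-a\ge2$ into two gaps at the point $\lfloor(a+b)/2\rfloor$, which
receives rank $j$. All integers are ranked after $m=\lceil\log_2r\rceil$
rounds. We rank two kinds of intervals.
\begin{itemize}
\item The \emph{short} interval $I_a=[a,a+r-1]$ has the rank of $a$. If $a$
split the gap $[a^-,a^+]$, its parents are $I_{a^-}$ and $I_{a^+}$.
\item Every gap $[a,b]$ that occurs gives a \emph{long} interval $[a,b+r-1]$.
Its rank is $m+1$ plus the height of the gap in the splitting tree. Its parents
are the long intervals of its two halves, or $I_a$ and $I_b$ if $b=a+1$.
\end{itemize}
Parents have lower rank, and all ranks are at most $2m+1$. Moreover,
\begin{quote}
$(*)$ if $I'\ne I$ and the rank of $I'$ is at most that of $I$, then $I\cap I'$
is empty or lies in a parent of $I$.
\end{quote}
Indeed, intervals of rank $0$ are disjoint. For any other $I=I_a$, we have
$I'=I_{a'}$ with $a'\notin(a^-,a^+)$. For $I=[a,b+r-1]$, either $I'$ comes from
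a descendant of $[a,b]$, or $I\cap I'$ has at most $r$ points and lies in some
$I_{a'}$ with $a\le a'\le b$. Each case gives $(*)$.

\emph{Extension to clusters.} Consider products $R=I^1\times\dots\times I^D$ of
ranked intervals, ranked by the sum of the ranks of their factors. They include
all patches and clusters. The function $e_R$ is given for patches, and we
define it for the other products in order of rank. Replacing one factor of $R$
by a parent gives at most $2D$ products $R''$ of lower rank. Let $e_R$ be the
function from Lemma~\ref{lem:few}, applied to $g_R$, with marginals
$e_{R\cap R''}$.

Let $R'\ne R$ be a patch, or a product of rank at most that of $R$. In some
direction its factor differs from that of $R$ and does not have higher rank. By
$(*)$, $R\cap R'$ lies in one of the $R''$. So on $R\cap R'$ the function $e_R$
agrees with the family defined in earlier rounds, and the same is true of
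$e_{R'}$. The family therefore stays consistent. There are $O(\log r)$ rounds,
and each multiplies the bound on $|e_R|/g_R$ by $e^{O(1+\lambda)}$. We obtain a
consistent null family on clusters $T$, at the cost of a factor
$r^{O(1+\lambda)}$.

\emph{Splitting among blocks.} Let $T_j$ be the part of $T$ with colors at most
$j$. For $j=1,\dots,2^D$ we update a residual family, initially $(e_T)$, which
before step $j$ has zero marginal on every $T_{j-1}$. For each block $B$ of
color $j$, Lemma~\ref{lem:few} gives a function $\psi_B$ on $B^+$ whose marginal
is zero on $\partial B$ and equals the residual on $T_j$ for every cluster
$T\supseteq B$. These requirements are consistent because
$T_j\cap\partial B=T_{j-1}$. Subtract $\E_T\psi_B$ from the residual on each
$T\supseteq B$. The residual remains consistent: if two clusters have different
blocks of color $j$, then both subtracted terms have zero marginal on their
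intersection. It now vanishes on every $T_j$.

At the end, $e_T=\sum_{B\subseteq T}\E_T\psi_B$. If the constant in the
hypothesis is large, then $|\psi_B|\le2^{-D}g_{B^+}$. Sample $Y\sim G$ and a
uniform color. Independently for each block $B$ of this color, resample $Y_B$
given $Y_{\partial B}$ from the conditional density
$(g_{B^+}+2^D\psi_B)/g_{\partial B}$. The pixels of $\partial B$ are not
changed. Averaging over the color, each cluster has density $g_T+e_T$. \qed
\end{proof}

\section{A Reference Distribution and Proof of Theorem~\ref{thm:main}(a)}

Fix a consistent model and $\beta>0$, and put
$\kappa=\lambda+\sqrt{\lambda\log d}+\beta^{-1}\log d$. For a union $W$ of at
most $3^D$ blocks, let $Q$ and $R$ range over the $O(d)$ distinct sets $P\cap W$,
with $P$ a patch. Define the $3\varepsilon$-flat function
\begin{equation}\label{eq:H}
H_W=-\frac1\beta\log\sum_Q
 \Big(\sum_R e^{\beta(u_Q+u_R-u_{Q\cap R})}\Big)^{-1}.
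\end{equation}
We claim that for every small $S$, at every $y_S$,
\begin{equation}\label{eq:Hmean}
\E_SH_W=u_{S\cap W}+O(\kappa).
\end{equation}
Indeed, $H_W$ is within $O(\beta^{-1}\log d)$ of
$\min_Q\max_R(u_Q+u_R-u_{Q\cap R})$. Fix a patch $P\supseteq S$ and let
$\zeta=\max_R|u_R-u_{R\cap P}|$. Taking $Q=P\cap W$ shows that the min--max is
at most $u_{P\cap W}+\zeta$. Taking $R=P\cap W$ shows that it is at least
$u_{P\cap W}-\zeta$. By \eqref{eq:conc},
$|\E_Pu_R-u_{R\cap P}|\le\lambda/2$, and given $y_P$ each $u_R-\E_Pu_R$ is
sub-Gaussian with parameter $\sqrt\lambda$. Thus
$\E_P\zeta=O(\lambda+\sqrt{\lambda\log d})$. This proves \eqref{eq:Hmean} for
$P$. Applying $\E_S$ and \eqref{eq:conc} proves it for $S$.

Suppose we are given a possibly empty collection of \emph{pieces}. Each is a
finite union $U$ of blocks, carrying a distribution of means that agrees with
$\nu_S$ for all small $S\subseteq U$. No patch may meet two pieces. We extend
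the notation $f_S$ to all $S\subseteq U$, and define a distribution $G$ as
follows. First sample the pieces independently from the densities $f_U$. Then
sample the remaining blocks in order of color. If $A=A(B)$ is the part of
$\partial B$ sampled before $B$, draw $Y_B$, using fresh randomness, from the
conditional density
\[
k_B=e^{H_{A\cup B}}\big/\E_Ae^{H_{A\cup B}} .
\]

\begin{lemma}\label{lem:ref}
The distribution $G$ is regular. Every patch satisfies
$|\log g_P-u_P|\le C\kappa$, and $g_P=f_P$ if $P$ lies in a piece. If there are
no pieces, then sets of pixels at distance greater than $Cr$ are independent.
\end{lemma}

\begin{proof}
Given a finite $W$, start with the blocks that meet it and repeatedly add
$A(B)$ for every included block $B$ outside the pieces. This stops within $2^D$
steps, at a set $W'$, which proves the independence statement. The density on
$W'$ is $\prod_Uf_{U\cap W'}\prod_Bk_B$. Each pixel occurs in at most one
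factor of the first kind and $3^D$ of the second, and $\log k_B$ is
$6\varepsilon$-flat. So $G$ is regular.

For $W=P$, the set $W'$ has $O(1)$ blocks. By \eqref{eq:conc},
$\log g_P=\E_P\log g_{W'}+O(\lambda)$ and
$\E_P\log f_{U\cap W'}=u_{P\cap U}+O(\lambda)$. By \eqref{eq:conc} and
\eqref{eq:Hmean},
\[
\E_P\log k_B=\E_PH_{A\cup B}-\E_{P\cap A}H_{A\cup B}+O(\lambda)
=u_{P\cap(A\cup B)}-u_{P\cap A}+O(\kappa).
\]
The last difference vanishes if $B$ misses $P$. The blocks that meet $P$ are
mutually adjacent, so for each of them $P\cap A$ is the entire part of $P$
sampled earlier. The sum therefore telescopes to $u_P+O(\kappa)$. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}(a).}
We use a random shift, as in \cite{wn}. Take $\beta=1$ and
$q=\lfloor w/r\rfloor$. For $t\in\{0,\dots,q-1\}^D$, remove the blocks whose
index has $b_i\equiv t_i\pmod q$ for some $i$. What remains is a collection of
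cubes of side $(q-1)r$, and by $w$-consistency these can serve as pieces. Let
$G$ be the average over $t$ of the resulting distributions. It is regular. A
given patch lies in a piece for all but a fraction $2D/q$ of the shifts. Since
$\kappa\le2(\lambda+\log d)$, Lemma~\ref{lem:ref} gives
\[
|g_P/f_P-1|\le2De^{C\kappa}/q\le r^{O(1+\lambda)}/q .
\]
For $w\ge r^{C(1+\lambda)}$ with $C$ large, Lemma~\ref{lem:stable} applies to
$e_P=f_P-g_P$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}

Only sufficiency remains. Let $G$ be the distribution of Lemma~\ref{lem:ref}
with no pieces and $\beta=K\log d$. We choose $K$ large, and then the constant
$c$ in $\lambda\le c/(\log d)^4$ small in terms of $K$. Constants $C$ in this
section depend on neither choice. We may assume $\kappa\le3/K\le1$.

\textbf{Analytic bounds.}
Each correction will cost derivatives. We account for them by the standard
device of shrinking a complex domain. In any finite set of variables, let
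\[
\mathcal T(s)=\Big\{y:\sum_x|\im y_x|<s\Big\},\qquad
s_0=\frac1{50\,\varepsilon\beta}.
\]
Call a positive function $F$ \emph{$\theta$-tame} if it extends holomorphically
to $\mathcal T(s_0)$ as $F(y)=F(\re y)e^{\chi(y)}$, with $\chi$ continuous and
$|\chi|\le\theta$. Products add the parameters $\theta$, and a real power $a$
multiplies $\theta$ by $|a|$. If $\theta\le1/4$, positive sums and integrals of
$\theta$-tame functions are $2\theta$-tame, because
$-\log(2-e^\theta)\le2\theta$. All our Gaussian integrals preserve holomorphy,
since the integrands grow at most exponentially in $\re y$.

Each $e^{\langle\mu,y\rangle}$ is $1/(50\beta)$-tame, so $f_S$ is
$2/(50\beta)$-tame. In \eqref{eq:H}, the exponentials, the inner sums, and the
outer sum are then tame with parameters $6/50$, $12/50$, and $24/50$. It
follows that $e^{H_W}$, $k_B$, and $g_W$ are $O(1/\beta)$-tame whenever $W$
meets $O(1)$ blocks. For large $K$ this parameter is at most $1/4$.

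For a consistent null family $e$ that is holomorphic on $\mathcal T(s)$ and real
at real points, define
\[
[e]_s=\sup_P\ \sup_{y\in\mathcal T(s)}|e_P(y)|/g_P(\re y).
\]
The same bound holds for all small sets by integration, and the consistency
identities extend to $\mathcal T(s)$ by analytic continuation.
Lemma~\ref{lem:ref} and tameness give
\begin{equation}\label{eq:start}
[f-g]_{s_0}\le C/K .
\end{equation}

\textbf{An approximate extension.}
Given such a family, put $h_S=e_S/g_S$ for small $S$. We extend $h$ by
inclusion--exclusion over boxes, as in the cluster variation method
\cite{kikuchi}. For a direction $i$, write
$W[a,b]=\{x\in W:a\le x_i\le b\}$. For a family of functions $F_W(y_W)$, define
\begin{equation}\label{eq:ext}
\begin{split}
(\mathcal E_iF)_W=F_{W[a_0,a_0+r-1]}
&+\sum_{a>a_0}\big(F_{W[a,a+r-1]}-F_{W[a,a+r-2]}\big)\\
&+\sum_{a<a_0}\big(F_{W[a,a+r-1]}-F_{W[a+1,a+r-1]}\big).
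\end{split}
\end{equation}
Replacing $a_0$ by $a_0+1$ does not change the right side, so it is independent
of $a_0$. Let $\mathcal K_i$ consist of the subsets of clusters that fit in $r$
consecutive layers in each direction $i+1,\dots,D$. Define $F^0=h$ on
$\mathcal K_0$, then $F^i=\mathcal E_iF^{i-1}$ on $\mathcal K_i$, and finally
$\hat h=F^D$.

\begin{lemma}\label{lem:approx}
Let $0<\Delta<s\le s_0$ and $p\ge2$, with $\alpha\triangleq p\sqrt d/\Delta\le1$.
Fix any patch $P$ and $y_P\in\mathcal T(s-\Delta)$. Let $\|\cdot\|_p$ be the
$L^p$ norm when the other pixels are independent standard Gaussians. Then every
subset $W$ of a cluster satisfies
\[
\|\hat h_W-h_{W\cap P}\|_p\le C\alpha\,[e]_s .
\]
\end{lemma}

\begin{proof}
Let $\omega=\sqrt p/\Delta\le1$. For $x\notin P$, put
$(\nabla_xF)_W=F_W-F_{W\setminus\{x\}}$, and let $\bar\nabla_x$ be $\nabla_x$
followed by Gaussian integration over $y_x$. Both operators commute with every
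$\mathcal E_i$. Let $M_k(F)$ be the supremum of $\|(X_1\cdots X_jF)_W\|_p$ over
$0\le j\le k$, over $W$ in the domain of $F$, and over operators
$X_1,\dots,X_j$ of the form $\omega^{-1}\nabla_x$ or $\omega^{-2}\bar\nabla_x$ at
distinct pixels outside $P$.

\emph{Step 1: $M_D(h)\le C[e]_s$.} Let $W$ be small, and let $Z$ be the set of
pixels at which the operators act. We may assume $Z\subseteq W$, since
otherwise the result is zero. For $z\in\R^Z$ and $\tau\in[0,1]^Z$, substitute
$z_x+\sqrt{\tau_x}\,\xi_x$ for $y_x$, $x\in Z$, in both $e_W$ and $g_W$, and
average each over independent standard Gaussians $\xi_x$. Let $\rho(z,\tau)$ be
the ratio of the two averages. For $Z'\subseteq Z$, the function
$h_{W\setminus Z'}$ is the value of $\rho$ with $(z_x,\tau_x)=(0,1)$ on $Z'$ and
$(z_x,\tau_x)=(y_x,0)$ on $Z\setminus Z'$.

Apply Cauchy's estimate on polydiscs of radius $\Delta/D$ in the variables $Z$.
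They lie in $\mathcal T(s)$, and $g_W(\re y)$ varies on them by a bounded
factor because $\varepsilon\Delta\le1$. So the derivatives of $e_W$ of order
$j\le2D$ in these variables are at most $C[e]_s\Delta^{-j}g_W(\re y)$. The same
holds for $g_W$, with $1$ in place of $[e]_s$. Both averages solve
$\partial_{\tau_x}=\frac12\partial_{z_x}^2$. By tameness, the modulus of the
average of $g_W$ is at least half the average of $g_W(\re y)$. The quotient
rule now bounds every derivative of $\rho$ of order $j\le2D$ by
$C[e]_s\Delta^{-j}$, where a $\tau$ derivative counts twice.

The operator $\nabla_x$ acts on $\rho$ by integrating
$(y_x\partial_{z_x}-\partial_{\tau_x})\rho$ along
$(z_x,\tau_x)=(ty_x,1-t)$, $0\le t\le1$. For $\bar\nabla_x$, Gaussian
integration by parts replaces $y_x\partial_{z_x}$ by $t\,\partial_{z_x}^2$.
Hence $|(X_1\cdots X_jh)_W|$ is at most $C[e]_s$ times a product with one factor
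for each $x\in Z$. The factor is $(1+|y_x|)/\sqrt p$ for $\omega^{-1}\nabla_x$,
and $2$ for $\omega^{-2}\bar\nabla_x$. These factors are independent and have
bounded $L^p$ norms.

\emph{Step 2: one direction.} Let $\Sigma_i$ be the slab of $r$ layers in
direction $i$ that contains $P$. We show that for $F$ on $\mathcal K_{i-1}$,
$W\in\mathcal K_i$, and $k<D$,
\begin{equation}\label{eq:onedir}
\|(\mathcal E_iF)_W-F_{W\cap\Sigma_i}\|_p\le C\alpha M_1(F),\qquad
M_k(\mathcal E_iF)\le CM_{k+1}(F).
\end{equation}
Choose $a_0$ so that the first term of \eqref{eq:ext} is $F_{W\cap\Sigma_i}$.
Order the pixels by increasing $x_i$, breaking ties arbitrarily. Adding each
layer one pixel at a time writes the first sum as $\sum_x(\nabla_xF)_{W_x}$.
Here $x$ runs once over the $O(d)$ pixels of $W$ beyond $\Sigma_i$, and $W_x$
contains only $x$ and earlier pixels. The terms
$m_x=(\nabla_xF-\bar\nabla_xF)_{W_x}$ are therefore martingale differences.
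Real martingale differences satisfy
$\|\sum_xm_x\|_p^2\le(p-1)\sum_x\|m_x\|_p^2$ \cite{rio}. Applying this to real
and imaginary parts bounds the norm of the first sum by
\[
C\big(\sqrt{pd}\,\omega+d\omega^2\big)M_1(F)\le C\alpha M_1(F).
\]
The second sum is treated in the reverse order. This proves the first bound in
\eqref{eq:onedir}. For the second, apply the same argument to $X_1\cdots X_jF$
with $j\le k$. At most $k$ terms have $x$ among the pixels already used, and we
bound each of those directly by $2M_k(F)$.

Steps 1 and 2 give $M_{D-i}(F^i)\le C[e]_s$ for all $i$. We apply the first
bound in \eqref{eq:onedir} for $i=D,\dots,1$ in turn, and use
$\bigcap_i\Sigma_i=P$. \qed
\end{proof}

\textbf{One correction.}
For a function $\varphi$ on a cluster $T$, let
\[
\Gamma_P\varphi=\E_P[\varphi\,g_{P\cup T}]/g_P-\mathbb E_G\varphi .
\]
At real points this is $\mathbb E_G[\varphi\mid Y_P]-\mathbb E_G\varphi$. The
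family $(g_P\Gamma_P\varphi)$ is consistent and null. By Lemma~\ref{lem:ref},
for a given $P$ only $O(1)$ clusters can have $\Gamma_P\varphi\ne0$. Regularity,
tameness, and \eqref{eq:conc} give
\begin{equation}\label{eq:L2}
\|g_{P\cup T}/g_P\|_2\le C
\end{equation}
in the notation of Lemma~\ref{lem:approx}.

For $J\subseteq\{1,\dots,D\}$, let $T^J$ be the part of $T$ that lies in its
lower block layer in every direction of $J$. Define
\[
\varphi_T=\sum_J(-1)^{|J|}\,\hat h_{T^J}.
\]
Let $L_b$, $b\in\Z$, be the block layers in one direction. If $F_\emptyset=0$
and $S$ lies in two consecutive layers, then
$\sum_b(F_{S\cap(L_b\cup L_{b+1})}-F_{S\cap L_b})=F_S$. Using this in each
direction gives
\begin{equation}\label{eq:mobius}
\sum_T\sum_J(-1)^{|J|}h_{T^J\cap P}=h_P .
\end{equation}
For $W\subseteq T$, Lemma~\ref{lem:approx} with $p=2$ and \eqref{eq:L2} give
\[
\E_P[\hat h_Wg_{P\cup T}]/g_P=h_{W\cap P}+O(\alpha[e]_s)
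\quad\text{on }\mathcal T(s-\Delta).
\]
Taking $P$ disjoint from $T$ and averaging shows that
$\mathbb E_G\hat h_W=O(\alpha[e]_s)$. By \eqref{eq:mobius}, the consistent null
family $e'_P=e_P-g_P\sum_T\Gamma_P\varphi_T$ therefore satisfies
\begin{equation}\label{eq:contract}
[e']_{s-\Delta}\le C\frac{\sqrt d}\Delta\,[e]_s
\qquad\text{whenever }2\sqrt d\le\Delta<s\le s_0 .
\end{equation}

\textbf{Iteration and truncation.}
Let $N=\lceil C_1\log d\rceil$, where $C_1$ depends only on $D$ and is chosen
below. We have $N\sqrt d/s_0\le50(C_1+1)K\sqrt c$, which is as small as we wish.
Start from $e^0=f-g$ and apply \eqref{eq:contract} $N$ times with
$\Delta=s_0/(2N)$. By \eqref{eq:start}, the successive residuals satisfy
$[e^j]_{s_0/2}\le2^{-j}C/K$. Let $\Phi_T$ be the sum of the $N$ functions
$\varphi_T$ used. At real points,
\[
f_P/g_P=1+\sum_T\Gamma_P\Phi_T+O(2^{-N}).
\]

The functions $\Phi_T$ need not be uniformly small, so we truncate them. Apply
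Lemma~\ref{lem:approx} to each $e^j$, now with real $y_P$, $s=s_0/2$,
$\Delta=s_0/4$, and $p=2N$. Again $\alpha\le1$ for small $c$. Summing over $j$
gives $\|\Phi_T\|_{2N}\le C/K$. By \eqref{eq:L2},
\[
\mathbb E_G\big[\,|\Phi_T|^N\mid Y_P=y_P\big]\le C(C/K)^N
\quad\text{for all }T,\ P,\text{ and }y_P .
\]
Let $r_0=Cr\ge r$ be the independence range in Lemma~\ref{lem:ref}, in
$\ell^\infty$ distance. Partition the clusters into $n_0=O(1)$ classes so that
clusters in one class are more than $3r_0$ apart. Let $\widetilde\Phi_T$ equal
$\Phi_T$ where $|\Phi_T|\le1/(4n_0)$, and zero elsewhere. For large $K$,
Markov's inequality gives
$\mathbb E_G[|\Phi_T-\widetilde\Phi_T|\mid Y_P=y_P]\le C2^{-N}$. Thus
\begin{equation}\label{eq:split}
f_P=\tfrac12\,g_P\Big(1+2\sum_T\Gamma_P\widetilde\Phi_T\Big)
 +\tfrac12\big(g_P+e^*_P\big),
\end{equation}
where $e^*$ is consistent and null, and $|e^*_P|\le C2^{-N}g_P$. For large
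$C_1$, Lemma~\ref{lem:stable} realizes $g_P+e^*_P$.

To realize the first family in \eqref{eq:split}, fix a class and put
$q_T=1+2n_0(\widetilde\Phi_T-\mathbb E_G\widetilde\Phi_T)\ge0$. For a finite set
$W$, reweight $G$ by the product of $q_T$ over the clusters of the class within
distance $r_0$ of $W$, and take the marginal on $W$. Any further factor from
the class has mean one and is independent of $Y_W$ and the other factors
jointly. These marginals are therefore compatible probability distributions,
and by Kolmogorov's theorem they define a distribution on images. At most one
factor is relevant to a patch $P$, so its density is
$g_P(1+2n_0\sum_{T\in\text{class}}\Gamma_P\widetilde\Phi_T)$. Averaging over the
classes gives the first family. By \eqref{eq:split}, an equal mixture of the
two distributions realizes $f$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We return to the original intensity scale. If $m$ pixels have a common mean
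$\pm1$ and independent noise, the sign of their sum differs from that mean with
probability at most $\exp(-m/(2\sigma^2))$. We call this sign the
\emph{decoded} sign, with ties counted as $+1$.

\textbf{Part (a).}
Tile $\Z^D$ by cubes of side $s=\lfloor r/2\rfloor\ge r/3$, called cells. Take
the ring of $4(n-1)$ cells that bounds an $n\times n$ square of cells in the
first two directions, where $n\ge5$. Require neighboring cells of the ring to
have equal signs, except for one pair that must have opposite signs. A box with
sides at most $w=(n-2)s$ cannot meet two opposite sides of the ring. So the
ring cells it meets, if any, form a path. Give them one of the two admissible
sign patterns, uniformly at random. The mean of a pixel is the sign of its
cell, or zero off the ring. These distributions are preserved under restriction
to smaller boxes, so they define a $w$-consistent model.

Two neighboring cells lie in a common patch. In a realization, the decoded
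signs would therefore violate each constraint with probability at most
$2e^{-c'\lambda}$, where $c'=1/(2\cdot3^D)$. Some constraint is always violated,
so $8(n-1)e^{-c'\lambda}\ge1$. For large $\lambda$, the choice
$n=\lfloor e^{c'\lambda}/8\rfloor$ contradicts this and gives
$w\ge re^{c\lambda}$. \qed

\textbf{Part (b).}
Let $k=\lceil200/\delta\rceil$, assume $r\ge k$, and use cells of side
$s=\lfloor r/k\rfloor$. A \emph{cycle} is a quadruple of cells
$(c_1,c_2,c_3,c_4)$ in which cyclically consecutive cells lie in a common patch,
while no patch meets both $c_1$ and $c_3$, or both $c_2$ and $c_4$. Each cell
belongs to at most $b$ cycles, where $b$ depends only on $k$ and $D$. In each
cell, reserve disjoint sets of $\lfloor s^D/b\rfloor$ pixels, one for each of its
cycles. Each reserved set has a sign as its mean, and all other pixels have
mean zero. In every cycle, require consecutive signs to be equal, except that
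those at $c_4$ and $c_1$ must be opposite.

A patch meets at most two cells of a cycle, and if it meets two then they are
consecutive. Let its signs be uniform subject to that one constraint,
independently across cycles. A single sign is always uniform, so the model is
consistent. The number of components per patch is bounded in terms of $k$ and
$D$.

Given an image, call a patch \emph{valid} if the decoded signs satisfy every
constraint whose two cells it contains. This depends only on $Y_P$. Under $p_P$
it has probability at least
\[
1-(2k)^Db\exp\big(-\lfloor s^D/b\rfloor/(2\sigma^2)\big)\ge1-\delta/3,
\]
provided that $r$ and $\lambda$ are at least $C_\delta$.

We show that every image has few valid patches. Identify patches with their
lower corners. Consider an $m\times m$ square of corners in the first two
directions, with $m=\lfloor r/2\rfloor$ and the other coordinates fixed. Call a
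corner $a$ in the square \emph{surrounded} if, for each of the four choices of
signs, the square has a valid corner $a'$ with $\pm(a'_1-a_1)\ge2s$ and
$\pm(a'_2-a_2)\ge2s$.

No corner is surrounded. Suppose that $a$ is, and take the four valid patches.
They share a box with all sides at least $r-m\ge2s$, and any $2s$ consecutive
integers contain the side of a cell. So the two patches on the left share a
cell $c_1$ with first coordinates in $[a_1-2s,a_1-1]$. The two on the right
share a cell $c_3$ with first coordinates in $[a_1+r,a_1+r+2s-1]$. No patch
meets both. The lower pair and the upper pair give $c_2$ and $c_4$ in the same
way. These cells form a cycle, and each of its four constraints lies in a valid
patch. This is impossible.

For a fixed choice of signs, each of the fewer than $2m$ diagonals in direction
$(\pm1,\pm1)$ has at most $2s$ valid corners that lack a suitable $a'$. So the
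square has at most $16ms$ valid corners, a fraction at most
$48/k\le\delta/3$. On a sufficiently large cube $\mathcal I$, disjoint squares
cover all but a fraction $\delta/3$ of the corners. For any random image, the
probability of validity averaged over patches is therefore at most $2\delta/3$.
Comparing this with $1-\delta/3$ proves the claim. \qed

\end{document}
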